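# Algorithmic Stability and Uniform Convergence over Learned Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in learning theory is how much a training set can still tell us about the population after a hypothesis has been inferred from it. Alabdulmohsin (2015) proved that algorithmic stability is equivalent to generalization, in expectation, of every *single* loss function chosen after seeing the hypothesis. In this paper, we prove that the same condition is equivalent to *uniform convergence* over every uniform Glivenko–Cantelli *class* chosen after seeing the hypothesis. We also determine the optimal rate. For algorithms that have stability at least $1-\beta$ on $m$ examples, with $\beta\ge m^{-1/2}$, the worst-case expected deviation over classes of VC dimension $d\ge3$ is $\Theta(\beta^{1/d})$, with absolute constants. We then interpret these results. For instance, a predictor may be fitted by any method on the data that were used to learn its features, provided that the features were learned stably. In the worst case, this succeeds exactly when $d=o(\log(1/\beta))$.

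## 1 Introduction

Many learning procedures use their training set twice. A first stage infers an object $H$, such as a representation or a list of relevant variables. A second stage searches a class $\mathcal F_H$, determined by $H$, for a function with a small empirical risk. To protect the second stage against overfitting, we need the empirical and true risks to be close simultaneously over $\mathcal F_H$.

Two established approaches each address a part of this problem. Uniform convergence [1] controls a whole class, but the class must be fixed in advance. Stability [2] permits dependence on the data, but it controls one function. For a probabilistic notion of stability, Alabdulmohsin [3, Theorem 1] made the second approach exact: $H$ is nearly independent of each individual training example if and only if the empirical risk of every loss chosen from $H$ is nearly unbiased.

That theorem does not cover a search over $\mathcal F_H$. The search consults the data again, so it is not a post-processing of $H$. Moreover, errors of opposite signs cancel in the bias, whereas a supremum exploits both.

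In this paper, we show that the hypothesis of [3] nevertheless suffices. A learning algorithm is stable if and only if every distribution-free uniform law of large numbers remains valid on its own training set, for classes selected using its output. The rate, however, changes. For the typical stability $1-m^{-1/2}$, the classical VC rate $\sqrt{d/m}$ becomes $m^{-1/(2d)}$, and this cannot be improved.

We begin with a review of earlier work and the necessary definitions. We then present the main theorem and interpret it, establishing its optimality along the way. Proofs that are only outlined in the text are given in full in the supplementary material at the end.

## 2 Related Work

The closest work is [3] and its sequel [4]. The sequel states a concentration bound for one loss. It also states a bound for side information with finitely many values, which grows linearly in their number. Both are stated for each distribution separately, and in that form they are incompatible with a later example of Harutyunyan, Ver Steeg and Galstyan [5]. There, $H$ is independent of every individual example, yet the generalization gap is large with constant probability. We use no result of [4]. The positive results of [5] concern one loss, and require control of the information in pairs of examples or conditionally on a supersample. Robust generalization [6] also concerns one loss chosen from the output.

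Data-dependent classes have been studied under other assumptions. Foster et al. [7] require that every function in the class change little when one example is replaced. Dupuis et al. [8] control the information between the class and the entire training set. Neither follows from the stability of [3]. The parity of a sample is stable but may switch between two unrelated classes, and one random training example is stable but may carry unbounded mutual information. To our knowledge, no bound for general infinite classes $\mathcal F_H$ was known under this notion of stability alone.

Our proofs borrow several ideas. We draw the training set from a larger random pool, as in supersample arguments [9], and treat the data distribution as random, as in tracing attacks [10]. We also use Hoeffding's decomposition and Dudley's chaining, with nets chosen by a minimax version of the low-crossing method of Chazelle and Welzl [11]. The lower bound uses the standard second-moment method for mixtures, together with the device from [5] of ignoring samples that contain a repetition.

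## 3 Preliminaries

We work in the setting of [3]. The observation space $\mathcal Z$ and the hypothesis space $\mathcal H$ are countable. A learning algorithm $\mathcal L$ is a permutation-invariant, possibly randomized, map from a training set $S=(Z_1,\dots,Z_m)\sim P^m$ to a hypothesis $H\in\mathcal H$. We assume $m\ge2$.

For a signed measure $\mu$, write $\mu f=\sum_z\mu(z)f(z)$. Let $\mathbf e_z$ be the point mass at $z$, let $P_S$ be the empirical distribution of $S$, and put $\theta=P_S-P$. The total variation distance is $\|\cdot,\cdot\|_{\mathcal T}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1** (Algorithmic Stability [3]). *The stability of $\mathcal L$ at sample size $m$ is $\mathbb S(\mathcal L)=1-\beta$, where*
$$\beta=\sup_P\ \big\|\mathbb P(H,Z_1),\ \mathbb P(H)\,\mathbb P(Z_1)\big\|_{\mathcal T}.$$
*The algorithm is stable if $\beta\to0$ as $m\to\infty$.*

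Throughout, we write
$$\varepsilon=\beta+m^{-1/2}.$$

**Definition 2** (Parametric Classes). *A parametric class assigns to each $h\in\mathcal H$ a nonempty countable set $\mathcal F_h$ of functions $\mathcal Z\to[0,1]$. Its deviations on the training set and on a fresh sample of size $k$ are*
$$\Delta=\sup_{f\in\mathcal F_H}|P_Sf-Pf|,\qquad \rho_k(h)=\mathbb E_{S'\sim P^k}\sup_{f\in\mathcal F_h}|P_{S'}f-Pf|.$$
*It has dimension at most $d$ if, for every $h$ and $t$, the family of sets $\{z:f(z)>t\}$, $f\in\mathcal F_h$, has VC dimension at most $d$.*

For binary functions this is the VC dimension, and in general it is at most the pseudo-dimension. Nothing is assumed about the union of the classes $\mathcal F_h$, or about how they vary with $h$.

**Definition 3** (Preservation of Uniform Convergence). *An algorithm preserves uniform convergence if the following holds for every sequence $\eta_k\to0$. As $m\to\infty$, we have $\mathbb E\Delta\to0$ uniformly over all distributions and over all parametric classes that satisfy $\rho_k(h)\le\eta_k$ for all $k$, $h$ and $P$.*

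The condition on $\rho_k$ is the uniform Glivenko–Cantelli property, which is needed even for an algorithm that ignores its data. When each $\mathcal F_h$ is a singleton, Definition 3 already implies uniform generalization in the sense of [3].

## 4 Main Results

The argument of [3] treats one distribution at a time. The following example shows that ours cannot.

**Example 1** (from [5]). *Let $P$ be uniform on a finite set whose size is a large multiple of $m$. Let $H$ be a uniformly random partition into blocks of size $m$, conditioned on having $S$ as a block if $S$ has no repetition. By symmetry, $H$ is independent of $Z_1$ under this $P$. The indicators of the blocks have VC dimension one, yet $\Delta\ge1-m/|\mathcal Z|$ whenever $S$ has no repetition.*

We therefore apply stability to random distributions built from $P$.

**Definition 4** (Pool Experiment). *Let $N\ge2m$. Draw a pool $X=(X_1,\dots,X_N)\sim P^N$ and independent uniform indices $I_1,\dots,I_m,J\in[N]$. Put $Z_t=X_{I_t}$ and run $\mathcal L$ on $S=(Z_1,\dots,Z_m)$. Write $A=\{I_1,\dots,I_m\}$, and write $\mathbb E_N$ for expectation in this experiment.*

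**Lemma 1** (Pool Lemma).

*(a) For every $w\ge0$, we have $\mathbb E\,w(S,H)\le e^{m^2/N}\,\mathbb E_N\,w(S,H)$.*

*(b) The laws of $(X,H,I_1)$ and $(X,H,J)$ are within total variation distance $\beta$.*

*(c) $\mathbb E_N(m-|A|)\le m^2/(2N)$.*

*Proof.* The indices $I_t$ are distinct with probability $\prod_{t<m}(1-t/N)\ge e^{-m^2/N}$, and conditionally on this event $S\sim P^m$. This proves (a).

Given $X$, the training set is i.i.d. from the empirical distribution of $X$. Hence the conditional laws of $(H,X_{I_1})$ and $(H,X_J)$ are within distance $\beta$. In both cases, given this pair, the index is uniform among the positions that hold the observed value. This proves (b).

Finally, $m-|A|$ is at most the number of pairs $s<t$ with $I_s=I_t$, which proves (c). $\square$

We can now state the main result.

**Theorem 1.** *A learning algorithm is stable if and only if it preserves uniform convergence. Moreover, the following hold for every algorithm, sample size, distribution and parametric class.*

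*(i) For every $k\ge1$,*
$$\mathbb E\big(\Delta-\rho_k(H)\big)_+^2\le C^k\sqrt\varepsilon .$$

*(ii) If the class has dimension at most $d$, where $d\ge3$, then*
$$\mathbb E\Delta\le C\,\varepsilon^{1/d}.$$

*Proof.* We first deduce the equivalence from (i). If $\rho_k\le\eta_k$, then $\mathbb E\Delta\le\eta_k+C^{k/2}\varepsilon^{1/4}$. For a stable algorithm, let $m\to\infty$ and then $k\to\infty$.

Conversely, following [3], fix $P$ and let $\mathcal F_h$ consist of the single function $f_h(z)=\mathbb I\{\mathbb P(Z_1=z\mid H=h)>P(z)\}$. Singletons satisfy $\rho_k\le1/(2\sqrt k)$ under every distribution. Also, $\mathbb E\Delta\ge\mathbb E\,\theta f_H$, which is the distance in Definition 1. Taking the supremum over $P$ shows that stability is necessary.

We now outline the two bounds. For (i), we use the pool to estimate polynomials in $\theta$, and apply Lemma 1(b) to the estimates. For (ii), we show that adding $\theta$ to the sampling noise of the pool barely increases any convex Lipschitz function. Applied to many independent copies of $\theta$ in turn, this bounds each link of a chain of nets, down to nets of size about $\varepsilon^{-2}$. A single application with a smaller pool bounds the remainder. $\square$

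## 5 Interpreting Algorithmic Stability and Uniform Convergence

We now draw three consequences of Theorem 1 and examine how far its bounds can be improved.

### 5.1 Algorithmic Stability and Data Reuse

Post-processing a hypothesis without access to the data preserves stability [3]. Theorem 1 gives a guarantee when the data are consulted again.

**Corollary 1.** *Let a second stage choose $\hat f\in\mathcal F_H$ by any rule that may depend on $S$, where the class has dimension at most $d$, with $d\ge3$. Then $\mathbb E|P_S\hat f-P\hat f|\le C\varepsilon^{1/d}$. If $\hat f$ minimizes the empirical risk, then $\mathbb E\big[P\hat f-\inf_{f\in\mathcal F_H}Pf\big]\le C\varepsilon^{1/d}$.*

*Proof.* The two quantities inside the expectations are at most $\Delta$ and $2\Delta$. $\square$

**Example 2.** *Suppose a stable algorithm learns a feature map into $\mathbb R^p$, with $p$ fixed. The zero-one losses of linear classifiers on these features have dimension at most $p+1$. Hence any linear classifier fitted on the same data generalizes, however rich the family of feature maps may be.*

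### 5.2 Algorithmic Stability and the VC Dimension

In Theorem 1(ii), the dimension appears in the exponent. The next result shows that this is unavoidable.

**Theorem 2.** *For all $m\ge2$, $d\ge1$ and $\beta_0\in(0,1]$, there exist an algorithm with $\beta\le\beta_0$, a distribution, and a binary parametric class of dimension at most $d$, such that*
$$\mathbb E\Delta\ge\beta_0^{1/d}/24 .$$

*Proof.* We give an outline. The algorithm assigns random features in $\mathbb F_q^d$ to all observations, and moves a fraction of about $q^{-1/2}$ of the training set onto a secret affine hyperplane. Averaging over the hyperplanes gives $\beta=O(q^{-d/2})$. The secret hyperplane has a deviation of order $q^{-1/2}$. $\square$

**Corollary 2.** *Let $d\ge3$ and $m^{-1/2}\le\beta_0\le1$. The supremum of $\mathbb E\Delta$ over algorithms with $\beta\le\beta_0$, distributions, and classes of dimension at most $d$ lies between $\beta_0^{1/d}/24$ and $C\beta_0^{1/d}$. Along any sequence of such parameters, it tends to zero if and only if $d=o(\log(1/\beta_0))$.*

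*Proof.* Combine Theorem 2 with Theorem 1(ii), noting that $\varepsilon\le2\beta_0$. $\square$

**Remark 1.** *Theorem 1 also applies when $\beta<m^{-1/2}$, and its bound for $d=3$ covers dimensions one and two. We do not claim optimality in those cases.*

### 5.3 Algorithmic Stability and the Effective Sample Size

Theorem 1(i) compares a used training set with a fresh one. For a small absolute constant $c_0>0$, it gives
$$\mathbb E\Delta\le\mathbb E\rho_k(H)+\varepsilon^{1/8}\qquad\text{whenever }1\le k\le c_0\log(1/\varepsilon).$$
Thus, for every parametric class, the training set is still worth order $\log(1/\varepsilon)$ fresh observations.

This order is optimal. Apply Theorem 2 with $\beta_0=m^{-1/2}$ and $d=\lceil\log(1/\beta_0)\rceil$. Then $\beta_0\le\varepsilon\le2\beta_0$ and $\mathbb E\Delta\ge1/(24e)$. On the other hand, the classical bound $\rho_k\le C\sqrt{d/k}$ tends to zero as soon as $k/\log(1/\varepsilon)\to\infty$.

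## 6 Conclusions

We have shown that stability with respect to a single training example is equivalent to uniform convergence over all uniform Glivenko–Cantelli classes selected from the hypothesis. This strengthens the equivalence of [3] with no further assumption on the algorithm, and it justifies reusing the training set in an arbitrary second stage. For VC dimension $d\ge3$ and $\beta\ge m^{-1/2}$, the worst-case cost of this reuse is $\Theta(\beta^{1/d})$.

---

# Supplementary Material

## A Conventions and Standard Results

For fixed $m$ and $k$, the expectations in Theorem 1 are continuous in $P$ with respect to total variation. In proving that theorem, we may therefore assume that $P$ has finite support, and we replace $\mathcal Z$ by that support. Signed measures then form a finite-dimensional space.

In the pool experiment, let $\mathcal G$ be the $\sigma$-field generated by $I_1,\dots,I_m$, $J$, $(X_i)_{i\in A}$ and $H$. Given $\mathcal G$, the variables $(X_i)_{i\notin A}$ are i.i.d. with law $P$.

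We use the following published results. Here $\xi_i$ are independent uniform signs, and $X_i'$ are i.i.d. with law $P$.

**(F1)** [12]. Let $\delta\in(0,1]$ and let $Q$ be any distribution. A binary class of VC dimension at most $d$ contains a $\delta$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$.

**(F2)** Let $\mathcal U$ be a countable class with $|u|\le1$ and $Pu^2<\sigma^2<1$ for all $u\in\mathcal U$. With $\mathcal N$ denoting covering numbers, put
$$M=\sup_{u\in\mathcal U}\Big|\sum_{i\le n}(u(X_i')-Pu)\Big|,\qquad \mathcal J=\sup_Q\int_0^\sigma\sqrt{1+\log\mathcal N(t,\mathcal U,L_2(Q))}\,dt.$$
Then $\mathbb EM\le C(\sqrt n\,\mathcal J+\mathcal J^2/\sigma^2)$ by [13, Theorem 2.1]. By Talagrand's inequality [14], $M\le2\mathbb EM+C(\sigma\sqrt{nx}+x)$ with probability at least $1-e^{-x}$.

**(F3)** [15, Chapters 4 and 6]. Symmetrization gives $\mathbb E\sup_u|\sum_i(u(X_i')-Pu)|\le2\,\mathbb E\sup_u|\sum_i\xi_iu(X_i')|$. For 1-Lipschitz maps $\phi_i$ vanishing at zero and bounded $T\subset\mathbb R^n$, contraction gives $\mathbb E\sup_{t\in T}|\sum_i\xi_i\phi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\xi_it_i|$. For any seminorm, Kahane's inequality gives $(\mathbb E\|\sum_i\xi_iy_i\|^2)^{1/2}\le C\,\mathbb E\|\sum_i\xi_iy_i\|$.

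## B Proof of Theorem 1(i)

Put $r=2k$. The left side of (i) is at most one, and $\varepsilon\ge m^{-1/2}$. So we may assume $\varepsilon\le1$ and $m\ge2r$. Take $N=\lceil m^2/r\rceil$, so that $2m\le N\le2m^2/r$.

**Step 1: centered kernels.** Let $1\le j\le r$, and let each $\varphi_h:\mathcal Z^j\to[-1,1]$ have $P$-mean zero in each argument separately. We claim that
$$\big|\mathbb E_N\,P_S^{\otimes j}\varphi_H\big|\le2\sqrt{8^j\beta}+2r^2/m.\tag{1}$$
For $i\in[N]$, define
$$V_i=m^{1-j}\sum\varphi_H(X_i,X_{i_2},\dots,X_{i_j}),$$
where the sum is over distinct $i_2,\dots,i_j\in[N]\setminus\{i\}$.

Condition on $\mathcal G$ and $X_i$, and group the terms according to the set $\{i_2,\dots,i_j\}\setminus A$. Different groups are orthogonal, because an index that belongs to only one of the two sets integrates to zero. There are at most $N^l/l!$ sets of size $l$, and each accounts for at most $\binom{j-1}{l}\,l!\,m^{j-1-l}$ terms. Since $l!\,(N/m^2)^l\le2^l$ for $l\le r$,
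$$\mathbb E_N[V_i^2\mid\mathcal G]\le\sum_{l<j}\binom{j-1}{l}^2\,l!\,(N/m^2)^l\le8^j.$$

The indices $I_1$ and $J$ are $\mathcal G$-measurable, and $V_i$ is a function of $(X,H,i)$. Couple the two triples of Lemma 1(b) so that they differ with probability at most $\beta$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_NV_{I_1}-\mathbb E_NV_J|\le2\sqrt{8^j\beta}.$$

Taking the expectation given $\mathcal G$ removes every term with an index outside $A$. Hence $|\mathbb E_NV_J|\le\mathbb P(J\in A)\le m/N\le r/m$.

For the same reason, $\mathbb E_N[m^{-1}\sum_tV_{I_t}\mid\mathcal G]$ is a partial sum of
$$P_S^{\otimes j}\varphi_H=m^{-j}\sum_{t_1,\dots,t_j}\varphi_H(Z_{t_1},\dots,Z_{t_j}).$$
It retains the tuples for which $I_{t_1},\dots,I_{t_j}$ are distinct and each of $t_2,\dots,t_j$ is the first occurrence of its pool index. The fraction omitted is at most $j(m-|A|)/m+j^2/(2m)$, which has mean at most $r^2/m$ by Lemma 1(c). All the $V_{I_t}$ have the same mean, so (1) follows.

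**Step 2: the deviation.** Define
$$\psi_h(z_1,\dots,z_k)=\sup_{f\in\mathcal F_h}\Big|\frac1k\sum_if(z_i)-Pf\Big|-\rho_k(h),\qquad\chi_h=\psi_h\otimes\psi_h.$$
Then $|\chi_h|\le1$ and $P^{\otimes r}\chi_h=0$. Jensen's inequality gives $\Delta-\rho_k(H)\le P_S^{\otimes k}\psi_H$, and therefore
$$(\Delta-\rho_k(H))_+^2\le(P_S^{\otimes k}\psi_H)^2=(P+\theta)^{\otimes r}\chi_H.$$

Expand the tensor power. The term without $\theta$ vanishes. A term with $j\ge1$ factors $\theta$ equals $P_S^{\otimes j}$ applied to a kernel that is centered in each argument and bounded by $2^j$. By (1) and Lemma 1(a),
$$\mathbb E(\Delta-\rho_k(H))_+^2\le e^r\,3^r\big(2\sqrt{8^r\beta}+2r^2/m\big)\le C^k\sqrt\varepsilon.\qquad\square$$

## C Proof of Theorem 1(ii)

For a pool of size $N$, define the noise
$$G=\frac1m\sum_{i=1}^{N-m}(\mathbf e_{X_i'}-P),$$
taken independent of $(S,H)$. Given classes $\mathcal U_h$ of functions bounded by one in absolute value, write $\|\mu\|_h=\sup_{u\in\mathcal U_h}|\mu u|$. Note that $\|\mu\|_h\le\|\mu\|_1$.

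**Lemma 2** (Convex Comparison). *If each $\Phi_h$ is convex and 1-Lipschitz with respect to $\|\cdot\|_h$, then*
$$\mathbb E_N\big[\Phi_H(\theta+G)-\Phi_H(G)\big]\le2\beta+\frac mN\big(4+\mathbb E_N\|G\|_H\big).$$

*Proof.* Realize $G$ using the first $N-m$ pool entries whose indices lie outside $A$. This makes it independent of $(S,H)$. Let $Q$ be the empirical distribution of the pool, and put
$$Y=\frac Nm(Q-P),\qquad R=Y-\theta-G.$$
Then $mR$ is a difference of two sums of $m-|A|$ point masses, one over the leftover pool entries and one over the repeated draws. So $\mathbb E_N\|R\|_1\le m/N$ by Lemma 1(c). Also, $\|Y-G\|_1\le2$.

Choose a subgradient $u$ of $\Phi_H$ at $Y$, as a function of $(X,H)$. The Lipschitz condition gives $|\mu u|\le\|\mu\|_H$ for all $\mu$. In particular, $|u|\le1$. Thus
$$\begin{aligned}\Phi_H(\theta+G)-\Phi_H(G)&\le\|R\|_1+(Y-G)u\\&\le2\|R\|_1+\theta u\\&=2\|R\|_1+(P_S-Q)u+\frac mN\,Yu.\end{aligned}$$
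The middle term has mean $\mathbb E_N[u(X_{I_1})-u(X_J)]\le2\beta$ by Lemma 1(b). Finally, $Yu\le\|G\|_H+2$. $\square$

The next lemma bounds one link of the chain.

**Lemma 3.** *Let $N=m^2$, $\varepsilon\le1$, $\delta>0$ and $1\le n\le2\varepsilon^{-2}$. Let each $v_h$ map $\mathcal Z$ into a Euclidean space, with $P|v_h|^2\le n$. Let $g(z)=\langle a,v_H(z)\rangle$, where $a=a(S,H)$. Suppose that*
$$|a|^2\le\delta,\qquad|g|\le1,\qquad\mathbb E_N[g(z)^2\mid H]\le\delta\ \text{ for every }z.$$
*Then*
$$\mathbb E_N\,\theta g\le C\big(\delta\varepsilon\sqrt n\big)^{1/2}+\frac{\varepsilon}{\delta\sqrt n}.$$

*Proof.* Put $k=\lceil\sqrt n/\varepsilon\rceil$ and $c=(\delta k)^{-1/2}$. Then $k\varepsilon\le2\sqrt n$, and $k\le3m$ because $\varepsilon^{-2}\le m$. Define
$$\kappa_h(z)=\big(\mathbb E_N[\cos(cg(z))\mid H=h]\big)^{k-1}.$$
Since $\cos x\ge1-x^2/2$, we have $\kappa_h(z)\ge(1-\frac1{2k})^{k-1}\ge\frac12$. With $b$ ranging over all vectors, set
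$$w_b(z)=\frac{\sin\langle b,v_h(z)\rangle}{2\kappa_h(z)},\qquad\mathcal U_h=\Big\{\frac{w_b}{1+|b|^2}\Big\}_b.$$

*The norm of the noise.* Symmetrization and contraction give
$$\mathbb E\sup_{|b|\le t}|Gw_b|\le\frac{4t}m\,\mathbb E\Big|\sum_i\xi_iv_h(X_i')\Big|\le4t\sqrt n.$$
Splitting into dyadic shells in $|b|$ yields
$$\mathbb E\|G\|_h\le\sum_{l\ge0}4^{1-l}\cdot4\cdot2^l\sqrt n=32\sqrt n.$$

*Adding many copies.* Given $H$, let $(\theta_i,a_i,g_i)$, $i\le k$, be independent draws from the conditional law of $(\theta,a,g)$ in the pool experiment. Put $W_j=\sum_{i\le j}\xi_i\theta_i$, and let $G'$ be an independent copy of $G$. Apply Lemma 2 to
$$\Phi_h(y)=\mathbb E_N\big[\|W_{j-1}-G'+y\|_h\ \big|\ H=h\big].$$
Given $H$, the measure $W_{j-1}+G-G'$ has a symmetric law. Adding $\theta_j$ or $-\theta_j$ to it therefore gives the same expected norm. Hence
$$\mathbb E_N\|W_j+G-G'\|_H-\mathbb E_N\|W_{j-1}+G-G'\|_H\le2\beta+36\sqrt n/m.$$
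Sum over $j$, and remove the centered term $G-G'$ by Jensen's inequality:
$$\mathbb E_N\|W_k\|_H\le64\sqrt n+k\big(2\beta+36\sqrt n/m\big)\le176\sqrt n.\tag{2}$$

*A witness for the norm.* Take $b=c\sum_i\xi_ia_i$. Since $c^2\sum_i|a_i|^2\le1$, averaging over the signs alone gives $\mathbb E_\xi|b|^2\le1$ and $\mathbb E_\xi|b|^4\le3$. Apply the Cauchy–Schwarz and Kahane inequalities over the signs, followed by (2):
$$\mathbb E_N\,W_kw_b\le\mathbb E_N\big[(1+|b|^2)\|W_k\|_H\big]\le C\sqrt n.\tag{3}$$

On the other hand, for every $i$ and $z$,
$$\mathbb E_\xi\Big[\xi_i\sin\Big(c\sum_l\xi_lg_l(z)\Big)\Big]=\sin(cg_i(z))\prod_{l\ne i}\cos(cg_l(z)).$$
Given $H$, the product is independent of $(\theta_i,g_i)$ and has mean $\kappa_H(z)$. This cancels the factor $\kappa_H(z)$ in the denominator of $w_b$. Using $|\sin x-x|\le|x|^3/6$ and $\|\theta\|_1\le2$, we obtain
$$\mathbb E_N\,W_kw_b=\frac k2\,\mathbb E_N\,\theta[\sin(cg)]\ge\frac k2\Big(c\,\mathbb E_N\theta g-\frac{c^3}3\Big).$$
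Together with (3), this gives $\mathbb E_N\theta g\le C\sqrt{n\delta/k}+1/(3\delta k)$. The lemma follows from $k\ge\sqrt n/\varepsilon$. $\square$

We now prove the bound.

**Step 1: reductions.** Writing $f=\int_0^1\mathbb I\{f>t\}\,dt$ reduces the claim to binary classes. Since $\Delta\le1$, we may assume $\varepsilon^{2/d}\le1/240$. In particular, $\lambda:=\log(1/\varepsilon)\ge d$.

Put $\delta_j=2^{-j}$ and $n_j=(60/\delta_j)^d$. Let $\ell$ be the largest index with $n_\ell\le\varepsilon^{-2}$. Then
$$60\,\varepsilon^{2/d}\le\delta_\ell<120\,\varepsilon^{2/d}\le\tfrac12.$$
By (F1), choose a $\delta_\ell$-net $\mathcal F_h^\circ\subseteq\mathcal F_h$ in $L_1(P)$ of size at most $n_\ell$. Then $\Delta\le\Delta^\circ+\Delta'$, where
$$\Delta^\circ=\max_{f\in\mathcal F_H^\circ}|\theta f|,\qquad\Delta'=\sup\big\{|\theta(f-f')|:f,f'\in\mathcal F_H,\ P|f-f'|\le\delta_\ell\big\}.$$

**Step 2: the net.** Take $N=m^2$. Choose $\hat f\in\mathcal F_H^\circ$ and a sign $s$, both functions of $(S,H)$, such that $\Delta^\circ=s\,\theta\hat f$.

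Fix $h$ and $0<j<\ell$. Let $\Pi_j$ be the finite set of maps $\pi:\mathcal F_h^\circ\to\mathcal F_h^\circ$ that take at most $n_j$ values and satisfy $P|f-\pi f|\le\delta_j$ for all $f$. For any distribution $Q$, apply (F1) to $(P+Q)/2$ at radius $\delta_j/2$. This produces a map $\pi\in\Pi_j$ that also satisfies $Q|f-\pi f|\le\delta_j$ for all $f$. By von Neumann's minimax theorem, there is therefore a distribution $p_j$ on $\Pi_j$, depending on $h$, such that
$$\sum_\pi p_j(\pi)\,\mathbb E_N\big[|\hat f(z)-\pi\hat f(z)|\ \big|\ H=h\big]\le\delta_j\quad\text{for every }z.\tag{4}$$

Let $p_0$ be concentrated on the map $f\mapsto0$, and let $p_\ell$ be concentrated on the identity. These two maps also satisfy (4), the bound on the number of values, and the $L_1(P)$ bound. For $1\le j\le\ell$, define
$$g_j=s\sum_{\pi,\pi'}p_j(\pi)\,p_{j-1}(\pi')\,(\pi\hat f-\pi'\hat f).$$
Then $|g_j|\le1$ and $\sum_jg_j=s\hat f$.

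To apply Lemma 3, consider for each pair $(\pi,\pi')$ the span of the two ranges. It has dimension at most $2n_j$. Choose an orthonormal basis of it in $L_2(P)$. Form $v_h$ by concatenating these bases, each multiplied by $\sqrt{p_j(\pi)p_{j-1}(\pi')}$. Form $a$ by concatenating the coordinates of $s(\pi\hat f-\pi'\hat f)$, with the same multipliers. Then $g_j=\langle a,v_h\rangle$ and $P|v_h|^2\le2n_j$.

Because the functions are binary,
$$(\pi\hat f-\pi'\hat f)^2\le|\hat f-\pi\hat f|+|\hat f-\pi'\hat f|.$$
Hence $|a|^2\le\delta_j+\delta_{j-1}=3\delta_j$. By Jensen's inequality and (4), we also have $\mathbb E_N[g_j(z)^2\mid H]\le3\delta_j$. So Lemma 3 applies with $n=2n_j$ and $\delta=3\delta_j$.

Since $d\ge3$ and $\varepsilon\sqrt{n_\ell}\le1$,
$$\delta_j\varepsilon\sqrt{n_j}\le\delta_\ell\,2^{-(\ell-j)/2},\qquad\delta_j\sqrt{n_j}\ge2^{j/2}.$$
Both terms of Lemma 3 thus sum geometrically over $j$. With Lemma 1(a), we conclude that
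$$\mathbb E\Delta^\circ\le e\,\mathbb E_N\Delta^\circ\le C\big(\sqrt{\delta_\ell}+\varepsilon\big)\le C\varepsilon^{1/d}.$$

**Step 3: the remainder.** Now take $N=\lceil2m^2/\lambda\rceil$. Since $m\ge\varepsilon^{-2}\ge\lambda/\varepsilon$, we have
$$2m\le N\le3m^2/\lambda,\qquad m/N\le\lambda/m\le\varepsilon,\qquad e^{m^2/N}\le\varepsilon^{-1/2}.$$
Let $\mathcal U_h=\{f-f':f,f'\in\mathcal F_h,\ P|f-f'|\le\delta_\ell\}$, so that $\Delta'=\|\theta\|_H$. Put $\sigma=\sqrt{2\delta_\ell}$, which lies in $[\varepsilon^{1/d},1)$.

By (F1), $\mathcal N(t,\mathcal U_h,L_2(Q))\le(C/t)^{4d}$. The entropy integral in (F2) therefore satisfies
$$\mathcal J\le C\sigma\sqrt{d\log(e/\sigma)}\le C\sigma\sqrt\lambda.$$
The first part of (F2) gives $\mathbb E\|G\|_h\le C(\sigma\sqrt{N\lambda}+\lambda)/m\le C\sigma$. The second gives an absolute constant $C_1$ such that
$$\mathbb P\big(\|G\|_h>C_1\sigma x/\lambda\big)\le e^{-x}\qquad\text{for all }x\ge\lambda.$$

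Set $\Phi_h(y)=(\|y\|_h-C_1\sigma)_+$. Integrating the tail shows that $\mathbb E\Phi_h(G)\le C_1\varepsilon$. By Jensen's inequality and Lemma 2,
$$\mathbb E_N\Phi_H(\theta)\le\mathbb E_N\Phi_H(\theta+G)\le C\varepsilon.$$
Lemma 1(a) then yields $\mathbb E\Delta'\le C_1\sigma+C\sqrt\varepsilon\le C\varepsilon^{1/d}$. Adding the bound of Step 2 completes the proof. $\square$

## D Proof of Theorem 2

Let $q$ be the smallest power of two with $q\ge(3/(2\beta_0))^{2/d}$, and put $\gamma=(2q)^{-1/2}$. Then $q\ge2$ and
$$\gamma\ge\tfrac12(2\beta_0/3)^{1/d}\ge\beta_0^{1/d}/3.$$
Let $\mathcal Z=[m^2]$, and let the hypotheses be all maps $h:\mathcal Z\to\mathbb F_q^d$.

The algorithm first draws a map from the uniform law $\nu$. If $S$ contains a repetition, it outputs this map. Otherwise, it draws a uniform affine hyperplane $K\subset\mathbb F_q^d$. Independently for each $z\in S$, with probability $\gamma$, it replaces the value at $z$ by a uniform point of $K$. It then outputs the resulting map.

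**Stability.** Put $u_K=\gamma(q\,\mathbb I_K-1)$, which has mean zero under the uniform law on $\mathbb F_q^d$. With inner products taken under that law, $\langle u_K,u_K\rangle=\gamma^2(q-1)\le\frac12$. Distinct hyperplanes meet in a fraction $0$ or $q^{-2}$ of the space, so $\langle u_K,u_{K'}\rangle\in\{-\gamma^2,0\}$ for $K\ne K'$. There are at least $q^d$ hyperplanes.

Let $\Lambda_S$ be the density of $H$ given $S$ with respect to $\nu$. It equals one if $S$ has a repetition. Otherwise,
$$\Lambda_S(h)=\mathbb E_K\prod_{z\in S}\big(1+u_K(h(z))\big).$$

Fix any $P$, and let $S,S'$ be two training sets that share their first entry and are otherwise independent. The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\|\mathbb P(H,Z_1),\,\mathbb P(H)\mathbb P(Z_1)\|_{\mathcal T}&\le2\,\|\mathbb P(H,Z_1),\,\nu\otimes P\|_{\mathcal T}\\&\le\big(\mathbb E_{S,S'}\,\mathbb E_\nu(\Lambda_S-1)(\Lambda_{S'}-1)\big)^{1/2}.\end{aligned}\tag{5}$$
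The inner expectation vanishes outside the event $D$ that neither set has a repetition. On $D$, if the sets have $1+T$ common points, it equals
$$\mathbb E_{K,K'}\big(1+\langle u_K,u_{K'}\rangle\big)^{1+T}-1\le q^{-d}(3/2)^{1+T}.$$

We claim that $\mathbb E[\mathbb I_D(3/2)^T]\le3/2$. Put $n=m-1$, and condition on the multiset of the $2n$ entries other than the shared one. Their division between $S$ and $S'$ is a uniform split into halves. If a value occurs three or more times, then $D$ fails. Otherwise, suppose that exactly $t$ values occur twice. The event $D$ requires the split to separate all $t$ pairs, in which case $T=t$. The probability of such a split is
$$2^t\,\frac{\binom{2n-2t}{n-t}}{\binom{2n}{n}}=2^{-t}\prod_{i=n-t+1}^n\frac{2i}{2i-1}\le2^{-t}\prod_{i=1}^t\frac{2i}{2i-1}.$$
Multiplying the right side by $(3/2)^t$ gives $\prod_{i\le t}3i/(4i-2)$. Its first factor is $3/2$ and the others are at most one, which proves the claim.

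Since $P$ was arbitrary, (5) yields $\beta\le\frac32q^{-d/2}\le\beta_0$.

**Dimension.** Let $\mathcal F_h$ consist of the functions $f_K(z)=\mathbb I\{h(z)\in K\}$, over all affine hyperplanes $K$. Suppose that $d+1$ observations were shattered. Their images would lie in one hyperplane, so one image would lie in the affine hull of the others. No hyperplane could then contain the others and exclude that one. Hence the dimension is at most $d$.

**Deviation.** Let $P$ be uniform on $\mathcal Z$. With probability at least $1/2$, the set $S$ has no repetition. Condition on such an $S$ and on the hyperplane $K$ drawn by the algorithm. The mean of $f_K(z)$ is $1/q+\gamma(1-1/q)$ for $z\in S$, and $1/q$ otherwise. So $\theta f_K$ has conditional mean
$$\gamma(1-1/q)(1-1/m)\ge\gamma/4.$$
As $\Delta\ge\max\{0,\theta f_K\}$, we conclude that $\mathbb E\Delta\ge\gamma/8\ge\beta_0^{1/d}/24$. $\square$
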